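\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}

\title{Mirror Games with Many Decoys:\\ A Doubly Exponential Extension of the Oddtown Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Berlekamp's Oddtown Theorem, among any $N+1$ subsets of $\{1,\ldots,N\}$ of even size there are two whose union is even. Magen and Naor (FUN 2022) used such a pair, the true set and a decoy, to attack an open book player in the mirror game. They asked whether sufficiently many even sets must contain $c$ sets \emph{all} of whose unions are even.

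We show that they must, and that the number of sets needed is doubly exponential in $c$: for even $N$ and $3\le c\le\log_2N$, the largest family without such $c$ sets has between $\frac13N^{2^c/(20c^2)}$ and $N^{2^{c-1}-1}$ members. The largest $c$ guaranteed by $N^d$ even sets is $(1+o(1))\log_2d$, as $d\to\infty$ with $N^d=2^{o(N)}$. If only unions of at most $r$ sets have to be even, then for fixed $r$ and large $N$ the exponent is $c^{r-1}$ up to a factor of $O(\log c)$.

In the game on $2n$ numbers, against an open book Alice with $\alpha n$ bits of memory for a fixed $0<\alpha<1$, the resulting attack holds her drawing probability to $(1+o(1))/\log_2n$. Our examples show that the number of sets consistent with her memory does not by itself guarantee more than $O(\log n)$ decoys.
\end{abstract}

\section{Introduction}
The mirror game of Garg and Schneider~\cite{GS} is played on the numbers $1,\ldots,N$, where $N=2n$. Alice and Bob name numbers alternately, starting with Alice. Whoever first repeats a number loses, and if the numbers run out the game is drawn. Bob can stay safe with almost no memory by pairing up the numbers and always answering with the partner of Alice's move. Garg and Schneider used Berlekamp's Oddtown Theorem~\cite{Ber} to prove that a deterministic Alice needs $\Omega(n)$ bits to be safe. With a secret random matching, $O(\log^3n)$ bits suffice for a draw with high probability, as Feige~\cite{Fei} showed.

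Magen and Naor~\cite{MN} studied an \emph{open book} Alice, who may flip coins but hides neither her memory nor her past flips. Their Bob opens at random, so that many different sets of played numbers are consistent with what Alice remembers. The Oddtown Theorem then supplies a decoy: a second consistent set whose union with the true one is even. By parity Bob can force Alice to choose between the two. With at most $0.2n$ bits she therefore loses with probability at least $1/2-o(1)$. Repeating the attack gives any constant probability below $1$, against a correspondingly smaller linear memory.

\subsection*{More Than One Decoy}
Under the heading ``Extending Eventown'', Magen and Naor propose to use many decoys at once. Call sets $s_1,\ldots,s_c$ \emph{totally even} if every union of some of them has even size. If Bob can hide the true set among $c$ equally likely, totally even sets, then Alice survives with probability at most $1/c$. They ask whether every large enough family of even sets contains $c$ totally even members.

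Let $f(N,c)$ be the largest size of a family of even subsets of $[N]=\{1,\ldots,N\}$ with no $c$ totally even members. Throughout, $N=2n$ is even and logarithms are to base $2$. The Oddtown Theorem says that $f(N,2)\le N$. We answer the question positively (Theorem~\ref{thm-upper}), and construct families showing that a doubly exponential dependence on $c$ is unavoidable (Theorem~\ref{thm-lower}): for $3\le c\le\log N$,
$$\tfrac13\,N^{2^c/(20c^2)}\;\le\;f(N,c)\;\le\;N^{2^{c-1}-1}.$$
We also bound $f(N,c)$ for larger $c$ (Theorem~\ref{thm-random}). Together, the bounds determine asymptotically how many totally even sets one can count on in a family of subexponential size. If the family has $N^d=2^{\rho n}$ members, where $d\ge2$ and $\rho<1$, then the guaranteed number lies between
$$\log d\qquad\text{and}\qquad\frac{\log d+2\log\log d+15}{1-\rho}$$
(Corollary~\ref{cor-inverse}). The double exponential comes from the unions of many sets. If only unions of at most $r$ sets are required to be even, where $r\ge2$ is fixed, $c>r$ and $N\ge(2c)^r$, then the exponent of $N$ is between $\Omega(c^{r-1}/\log c)$ and $c^{r-1}$ (Theorem~\ref{thm-rwise}).

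Finally we carry out the proposed attack. For every fixed $\epsilon>0$, an open book Alice with at most $(1-\epsilon)n$ bits draws against it with probability at most $(1+o(1))/\log n$ (Corollary~\ref{cor-game}). When her memory is linear in $n$, counting the consistent sets cannot guarantee more than $O(\log n)$ decoys (Observation~\ref{obs-limit}). This last statement limits the method. It gives no strategy for Alice and does not rule out other attacks.

\paragraph{Earlier work on the set problem:}
The closest results concern the case $r=2$. After a common element is added to all the sets, this is the problem of \emph{nearly orthogonal sets} over $\F_2$. There the Erd\H{o}s--Szekeres bound~\cite{ES} gives $N^{O(c)}$, and Chawin and Haviv~\cite{CH} constructed families of size $N^{\Omega(c/\log c)}$ for $N\ge c$. Thus the case $r=2$ of Theorem~\ref{thm-rwise} is not new. Haviv, Mattheus, Milojevi\'c and Wigderson~\cite{HMMW} obtained this lower bound in every positive characteristic. Both papers use the random tensor products of Alon and Szegedy~\cite{AS}, and so do we. Sudakov and Vieira~\cite{SV} studied families in which \emph{all} intersections of a given number of members are even, and described the structure of totally even families. We know of no earlier work on finding a totally even subfamily in an arbitrary family.

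\paragraph{Outline of the proofs:}
Sets are totally even exactly when all cells of their Venn diagram are even. For the upper bound we pick the sets one at a time. After $j$ steps there are up to $2^j$ cells, and we apply the Oddtown argument in all of them simultaneously. For the lower bound we start with only $2^c$ points. Counting perfect matchings shows that $c$ random even sets on these points are totally even with probability $2^{-\Omega(2^c)}$. A product construction raises this probability to a power of about $(\log N)/c$, and a union bound completes the proof.

\section{Combinatorial Preliminaries}
\subsection{Totally even sets}
The members of a family are distinct, while the terms of a sequence may repeat.

\begin{definition}
A sequence of sets is \emph{$r$-even} if every union of at most $r$ of its terms has even size, and \emph{totally even} if it is $r$-even for every $r$. For $r,c\ge2$, let $f_r(N,c)$ be the largest size of a family of even subsets of $[N]$ in which no $c$ distinct members are $r$-even. Thus $f(N,c)=f_c(N,c)$. A family of even sets is \emph{$c$-free} if no $c$ distinct members are totally even.
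\end{definition}

The \emph{cells} of $s_1,\ldots,s_j\subseteq[N]$ are the nonempty regions of their Venn diagram, including the outer one. For $j=0$ the only cell is $[N]$. A perfect matching of $[N]$ \emph{respects} a set if the set is a union of matched pairs. The following is essentially Lemma~12 of~\cite{SV}.

\begin{claim}\label{clm-equiv}
Let $s_1,\ldots,s_c\subseteq[N]$.
\begin{enumerate}
\item The sequence is $r$-even if and only if $\bigcap_{i\in I}s_i$ is even whenever $1\le|I|\le r$.
\item The following are equivalent: the sequence is totally even; all its cells are even; some perfect matching of $[N]$ respects all its terms.
\end{enumerate}
\end{claim}
\begin{proof}
Write $s_J=\bigcap_{i\in J}s_i$, with $s_\emptyset=[N]$. By inclusion--exclusion,
$$\Big|\bigcup_{i\in I}s_i\Big|\equiv\sum_{\emptyset\ne J\subseteq I}|s_J|\pmod 2,$$
and the first part follows by induction on $|I|$.

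The number of points that lie in exactly the terms indexed by $I$ is congruent to $\sum_{J\supseteq I}|s_J|$ modulo $2$. Since $N$ is even, a totally even sequence therefore has even cells. If the cells are even, matching the points inside each cell gives a matching that respects all terms. Finally, a matching that respects all terms respects their unions, so these are even.
\end{proof}

\subsection{Several Oddtowns at once}
The next claim combines the usual rank proof of the Oddtown Theorem with the standard bound on the rank of an entrywise product.

\begin{claim}\label{clm-oddtown}
Let $R_1,\ldots,R_q$ be nonempty subsets of $[N]$, not necessarily disjoint. Let $\cG$ be a family such that $|u\cap R_i|$ is even for all $u\in\cG$ and all $i$. Suppose that for every two distinct $u,v\in\cG$ there is an $i$ for which $|u\cap v\cap R_i|$ is odd. Then $|\cG|\le\prod_{i=1}^q|R_i|$.
\end{claim}
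\begin{proof}
Define $\cG\times\cG$ matrices over $\F_2$ by $A_i(u,v)=1+|u\cap v\cap R_i|$. The indicator vectors of the sets $u\cap R_i$ have even weight, so they span a space of dimension at most $|R_i|-1$. The matrix $A_i$ is their Gram matrix plus the all-ones matrix, and hence has rank at most $|R_i|$.

An entrywise product of rank one matrices has rank at most one. Writing each $A_i$ as a sum of rank one matrices, we see that the entrywise product of $A_1,\ldots,A_q$ has rank at most $\prod_i|R_i|$. By the assumptions this product is the identity matrix.
\end{proof}

Taking $q=1$ and $R_1=[N]$ recovers $f(N,2)\le N$.

\subsection{Counting matchings}
The set $[2n]$ has $1\cdot3\cdots(2n-1)\le n^n$ perfect matchings, by the inequality of arithmetic and geometric means. Each respects $2^n$ sets, $\binom nj$ of which have size $2j$. By symmetry, a uniformly random perfect matching respects a given set of size $2j$ with probability $1/L_j$, where
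$$L_j:=\binom{2n}{2j}\Big/\binom nj=\prod_{i=1}^j\frac{2n-2i+1}{2j-2i+1}.$$
From now on $k:=\lfloor n/2\rfloor$.

\begin{claim}\label{clm-L}
For all $0\le j\le n$ we have $L_j\le L_k$, and $2^{n-1}\le L_k\le2^n$.
\end{claim}
\begin{proof}
The first assertion follows from $L_{j+1}/L_j=(2n-2j-1)/(2j+1)$. It gives
$$2^{2n-1}=\sum_j\binom{2n}{2j}=\sum_jL_j\binom nj\le 2^nL_k.$$
In the other direction, $\binom{2n}{2k}=\sum_j\binom nj\binom n{2k-j}\le2^n\binom nk$.
\end{proof}

\section{Finding Totally Even Sets}
Fix $r\ge2$ and a family $\cF$ of even subsets of $[N]$. We build an $r$-even sequence greedily, in the manner of the Erd\H{o}s--Szekeres argument.

\begin{tcolorbox}
\textbf{Choosing the sets one at a time}
\begin{enumerate}
\item Having chosen $s_1,\ldots,s_j$, let $\cF_j$ consist of all $u\in\cF\setminus\{s_1,\ldots,s_j\}$ for which $s_1,\ldots,s_j,u$ is $r$-even. In particular $\cF_0=\cF$.
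\item If $\cF_j$ is empty, stop, and regard all later families as empty. Otherwise choose $s_{j+1}\in\cF_j$ so that $\cF_{j+1}$ is as large as possible.
\end{enumerate}
\end{tcolorbox}

Call distinct $u,v\in\cF_j$ \emph{compatible} if $s_1,\ldots,s_j,u,v$ is $r$-even.

\begin{claim}\label{clm-greedy}
Let $B_0,\ldots,B_{c-2}\ge2$. Suppose that for each $j\le c-2$, every subfamily of $\cF_j$ with no compatible pair has at most $B_j$ members. If no $c$ distinct members of $\cF$ are $r$-even, then $|\cF|\le2B_0B_1\cdots B_{c-2}$.
\end{claim}
\begin{proof}
Let $\cG$ be a maximal subfamily of $\cF_j$ with no compatible pair. Every other member of $\cF_j$ is compatible with some $u\in\cG$. The members compatible with $u$ are exactly those that would form $\cF_{j+1}$ if we chose $s_{j+1}=u$, so there are at most $|\cF_{j+1}|$ of them. Hence
$$|\cF_j|\le B_j\,(1+|\cF_{j+1}|).$$
By assumption $\cF_{c-1}$ is empty. Therefore $|\cF|\le B_0+B_0B_1+\cdots+B_0B_1\cdots B_{c-2}$, and each term of this sum is at least twice the previous one.
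\end{proof}

\begin{theorem}\label{thm-upper}
If $N$ is even and $3\le c\le\log N$, then
$$f(N,c)\le\frac1{2N}\left(\frac{8N}{2^c}\right)^{2^{c-1}}\le N^{2^{c-1}-1}.$$
\end{theorem}
\begin{proof}
Run the procedure on a $c$-free family with $r=c$. Fix $j\le c-2$ with $\cF_j\ne\emptyset$, and let $R_1,\ldots,R_q$ be the cells of $s_1,\ldots,s_j$, so that $q\le2^j$. By Claim~\ref{clm-equiv} each $R_i$ is even, and so is $u\cap R_i$ for every $u\in\cF_j$.

Suppose that $u,v\in\cF_j$ are distinct and that $u\cap v\cap R_i$ is even for every $i$. Then all four parts into which $u$ and $v$ cut each $R_i$ are even, so $u$ and $v$ are compatible. Claim~\ref{clm-oddtown} therefore applies to every subfamily of $\cF_j$ with no compatible pair, and bounds its size by
$$\prod_{i=1}^q|R_i|\le\left(\frac Nq\right)^q\le\left(\frac N{2^j}\right)^{2^j}=:B_j.$$
The first inequality holds since the cells partition $[N]$. The second holds since $(N/q)^q$ increases for $q\le N/e$, and $2^j\le N/4$.

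Now $\sum_{j=0}^{c-2}2^j=2^{c-1}-1$ and $\sum_{j=0}^{c-2}j2^j=(c-3)2^{c-1}+2$. By Claim~\ref{clm-greedy},
$$f(N,c)\le2\cdot N^{2^{c-1}-1}\cdot2^{-(c-3)2^{c-1}-2}=\frac1{2N}\left(\frac{8N}{2^c}\right)^{2^{c-1}}.$$
The last inequality of the theorem follows from $2^c\ge8$.
\end{proof}

\section{Large Families Without Totally Even Sets}
In Section~\ref{sec-random} we take a random family, which works well once $c$ exceeds $\log N$. For smaller $c$ we need the product construction of Section~\ref{sec-product}. We combine the two in Section~\ref{sec-inverse}, and treat unions of few sets in Section~\ref{sec-rwise}.

\subsection{A Random Family Works When $c$ Is Large}\label{sec-random}

\begin{theorem}\label{thm-random}
Let $N=2n$ and $c\ge2$. Then $f(N,c)\le(c-1)2^n$. If $c\le\binom nk$, then there is a $c$-free family of subsets of $[N]$, all of size $2k$, with at least
$$\frac c6\cdot2^{\,n-(n\log n)/c}-1$$
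members. In particular $f(N,c)=\Theta(c2^n)$ for $n\log n\le c\le\binom nk$.
\end{theorem}
\begin{proof}
A perfect matching respects at most $c-1$ members of a $c$-free family $\cF$. By Claim~\ref{clm-L}, a random one respects at least $|\cF|/2^n$ members in expectation. This proves the upper bound.

Let $\theta=(c/e)\,n^{-n/c}$, and select each set of size $2k$ independently with probability $\theta/\binom nk\le1$. The expected number of selected sets is $\theta L_k$. By Claim~\ref{clm-equiv}, there are at most $n^n\binom nk^c/c!$ totally even families of $c$ sets of size $2k$. The expected number of these that are entirely selected is at most
$$\frac{n^n\theta^c}{c!}=\frac{(c/e)^c}{c!}\le1.$$
Delete one member from each. What remains is $c$-free, and its expected size is at least $\theta L_k-1\ge\theta2^{n-1}-1$. Since $2e<6$, the bound follows.
\end{proof}

\begin{corollary}\label{cor-random}
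Let $n\ge2$, $0<\Delta\le n$ and $c\ge\max\{12,(n\log n)/\Delta\}$. Then there is a $c$-free family of at least $2^{n-\Delta}$ subsets of $[2n]$, all of size $2k$.
\end{corollary}
\begin{proof}
If $c\le\binom nk$, the theorem gives at least $2\cdot2^{n-\Delta}-1\ge2^{n-\Delta}$ sets. Otherwise no matching respects $c$ sets of size $2k$, and we may take all $L_k\binom nk\ge2^n$ of them.
\end{proof}

\subsection{Amplifying by Taking Products}\label{sec-product}
Let $b\ge2$ be even and let $t\ge1$. The following is the random tensor product of~\cite{AS,CH}, written for even sets.

\begin{tcolorbox}
\textbf{A random product set}
\begin{enumerate}
\item The ground set is $\{0,1,\ldots,b\}^t\setminus\{(0,\ldots,0)\}$.
\item Choose even sets $u^1,\ldots,u^t\subseteq[b]$ uniformly and independently.
\item Output $(u^1\cup\{0\})\times\cdots\times(u^t\cup\{0\})$, without the point $(0,\ldots,0)$.
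\end{enumerate}
\end{tcolorbox}

\begin{observation}\label{obs-product}
Let $s_1,\ldots,s_c$ be product sets, where $s_i$ is built from $u_i^1,\ldots,u_i^t$. Each $s_i$ is even. The sequence $s_1,\ldots,s_c$ is $r$-even if and only if $u_1^\ell,\ldots,u_c^\ell$ is $r$-even for every $\ell\in[t]$.
\end{observation}
\begin{proof}
For every nonempty $I\subseteq[c]$,
$$\Big|\bigcap_{i\in I}s_i\Big|=\prod_{\ell=1}^t\Big(1+\Big|\bigcap_{i\in I}u_i^\ell\Big|\Big)-1.$$
This is even exactly when all $t$ intersections on the right are even. Now apply Claim~\ref{clm-equiv}.
\end{proof}

\begin{claim}\label{clm-amplify}
Let $b$ be even, $2\le b\le N$ and $\beta\ge0$. Suppose that $c$ independent, uniformly random even subsets of $[b]$ are $r$-even with probability at most $2^{-\beta}$. Then
$$f_r(N,c)\ge\tfrac13\,N^{\beta/(2c\log(b+1))}.$$
\end{claim}
\begin{proof}
Let $t=\lfloor\log(N+1)/\log(b+1)\rfloor$. Then $t\ge1$, and hence $t\ge\log N/(2\log(b+1))$. The ground set in the box has $(b+1)^t-1\le N$ points, so we may regard it as a subset of $[N]$.

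Write $f=f_r(N,c)\ge1$, and draw $T=(c-1)f+1\le cf$ independent random product sets. In every outcome, some $c$ of the draws are $r$-even. If more than $f$ distinct sets appear, this follows from the definition of $f$. Otherwise some set appears $c$ times, and $c$ copies of an even set are $r$-even.

By Observation~\ref{obs-product}, any $c$ specified draws are $r$-even with probability at most $2^{-\beta t}$. The union bound gives
$$1\le\binom Tc2^{-\beta t}\le\left(\frac{eT}c\right)^c2^{-\beta t}\le(ef)^c\,2^{-\beta t}.$$
Thus $f\ge2^{\beta t/c}/e$, and the claim follows from the bound on $t$.
\end{proof}

It remains to find a small $b$ with a large $\beta$. There are about $2^c$ parity conditions, and it turns out that $2^c$ points are enough to make them cost $\Omega(2^c)$ bits.

\begin{claim}\label{clm-base}
Let $c\ge3$ and $b=2^c$. Then $c$ independent, uniformly random even subsets of $[b]$ are totally even with probability at most $2^{-b/8}$.
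\end{claim}
\begin{proof}
The set $[b]$ has at most $(b/2)^{b/2}=2^{(c-1)b/2}$ perfect matchings. Each respects a random even set with probability $2^{b/2}/2^{b-1}=2^{1-b/2}$. By Claim~\ref{clm-equiv}, the probability in question is at most
$$2^{(c-1)b/2}\cdot2^{c(1-b/2)}=2^{c-b/2}\le2^{-b/8},$$
where we used $c\le3b/8$ for $c\ge3$.
\end{proof}

\begin{theorem}\label{thm-lower}
If $N$ is even and $3\le c\le\log N$, then $f(N,c)\ge\frac13N^{2^c/(20c^2)}$.
\end{theorem}
\begin{proof}
Apply Claim~\ref{clm-amplify} with $r=c$, $b=2^c$ and $\beta=2^c/8$, and use $\log(2^c+1)\le5c/4$.
\end{proof}

\subsection{How Many Totally Even Sets Are Guaranteed}\label{sec-inverse}
Let $g(N,M)$ be the largest $c$ such that every family of $M$ even subsets of $[N]$ has $c$ totally even members. For $c\ge2$ we have $g(N,M)\ge c$ if and only if $M>f(N,c)$.

\begin{corollary}\label{cor-inverse}
Let $N=2n$, and let $M=N^d=2^{\rho n}$ be an integer, where $d\ge2$ and $\rho<1$. Then
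$$\log d<g(N,M)\le\frac{\log d+2\log\log d+15}{1-\rho}.$$
In particular, $g(N,M)=(1+o(1))\log d$ if $d\to\infty$ and $M=2^{o(N)}$, and $g(N,M)=\Theta(\log N)$ if $\rho$ is bounded away from $0$ and $1$.
\end{corollary}
\begin{proof}
For the lower bound let $c=\lfloor\log d\rfloor+1\ge2$. Then $2^c\le2d<N/\log N\le N$. By Theorem~\ref{thm-upper}, or by Claim~\ref{clm-oddtown} if $c=2$, we have $f(N,c)\le N^{2^{c-1}-1}<N^d$.

For the upper bound let $\lambda=\log d\ge1$ and $c=\lceil\lambda+2\log\lambda+14\rceil$. It suffices to show that $g(N,M)\le c/(1-\rho)$. We have $15\le c\le18\lambda$ and $2^c\ge2^{14}d\lambda^2$, so
$$\frac{2^c}{20c^2}\ge\frac{2^{14}d}{20\cdot18^2}\ge2d\ge d+1.$$
If $c\le\log N$, then Theorem~\ref{thm-lower} gives $f(N,c)\ge N^{d+1}/3\ge M$, and so $g(N,M)<c$. If $c>\log N$, let $c'=\lceil c/(1-\rho)\rceil$ and $\Delta=(1-\rho)n$. Then $c'\ge\max\{12,(n\log n)/\Delta\}$, so Corollary~\ref{cor-random} gives $f(N,c')\ge M$. Hence $g(N,M)\le c'-1\le c/(1-\rho)$.
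\end{proof}

\subsection{Unions of at Most $r$ Sets}\label{sec-rwise}
Sets that are only $r$-even need not be respected by a common matching. We replace Claim~\ref{clm-base} by a character sum.

\begin{claim}\label{clm-base-r}
Let $2\le r\le c$, $K=\sum_{i=1}^r\binom ci$ and $b=2^{r-1}K$. Then $c$ independent, uniformly random even subsets of $[b]$ are $r$-even with probability at most $2^{-(K-c-1)}$.
\end{claim}
\begin{proof}
First let $u_1,\ldots,u_c$ be independent and uniform among all subsets of $[b]$. For $a\in[b]$, let $y_a\in\F_2^c$ record which of them contain $a$. The vectors $y_a$ are independent and uniform. By Claim~\ref{clm-equiv}, the sets are $r$-even exactly when the $K$ sums $\sum_a\prod_{i\in I}y_{a,i}$, for $1\le|I|\le r$, all vanish in $\F_2$. The probability of this event is
$$2^{-K}\sum_P\Big(\mathbb E_{y\in\F_2^c}\,(-1)^{P(y)}\Big)^b,$$
where $P$ ranges over the $2^K$ multilinear polynomials over $\F_2$ of degree at most $r$ with no constant term.

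A nonzero multilinear polynomial of degree at most $r$ takes the value $1$ on at least a $2^{-r}$ fraction of $\F_2^c$ (this is the minimum distance of the Reed--Muller code~\cite[Ch.~13]{MS}). For $P\ne0$ this applies to both $P$ and $1+P$. So the term of $P$ has absolute value at most $(1-2^{1-r})^b\le e^{-K}\le2^{-K}$. The term of $P=0$ is $1$, and the probability is therefore at most $2^{1-K}$. Conditioning on all $c$ sets being even multiplies it by $2^c$.
\end{proof}

\begin{theorem}\label{thm-rwise}
If $c>r\ge2$ and $N\ge(2c)^r$ is even, then
$$\tfrac13\,N^{c^{r-1}/(8r^{r+1}\log c)}\le f_r(N,c)\le2N^{c^{r-1}}.$$
\end{theorem}
\begin{proof}
For the lower bound, take $K$ and $b$ from Claim~\ref{clm-base-r}. Since $K\le c^r$, we have $b+1\le(2c)^r\le N$ and $\log(b+1)\le2r\log c$. Also
$$\beta:=K-c-1\ge\binom cr-1\ge\frac12\binom cr\ge\frac{c^r}{2r^r}.$$
Claim~\ref{clm-amplify} now gives the bound.

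For the upper bound we use Claim~\ref{clm-greedy}. At step $j$, let $R_1,\ldots,R_q$ be the nonempty sets among the intersections of at most $r-2$ of $s_1,\ldots,s_j$, where the intersection of no sets is $[N]$. By the first part of Claim~\ref{clm-equiv}, each $u\in\cF_j$ meets each $R_i$ in an even set, and distinct $u,v\in\cF_j$ are compatible exactly when every $u\cap v\cap R_i$ is even. By Claim~\ref{clm-oddtown} we may take $B_j=N^{e_j}$, where $e_j=\sum_{i=0}^{r-2}\binom ji$. Finally,
$$\sum_{j=0}^{c-2}e_j=\sum_{i=1}^{r-1}\binom{c-1}i\le c^{r-1}.$$
\end{proof}

\section{Bob's Strategy with Many Decoys}
\subsection{Strategies and memory}
We use the model of~\cite{MN}. Alice has a state in $\{0,1\}^m$. In each round she receives a fresh random string, which she may consult for the rest of the game at no cost in memory. After each move of Bob she computes a new state from that move, the old state, the turn number and her random strings. Her own move is a function of the new state and her random strings. Bob knows her strategy, her state and the strings drawn so far. His computation is unrestricted.

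Let $S$ be the set of numbers played in the first $2k$ turns. Let $X$ be the state from which Alice plays turn $2k+1$, and let $R_A$ be the strings she has drawn by then. During the first $2k$ turns Bob will play uniformly random unused numbers. For a fixed value of $R_A$, a state $x$ and a set $s$ of size $2k$, define
$$w_x(s)=\Pr[\text{no repetition in the first $2k$ turns},\ S=s,\ X=x],$$
where the probability is over Bob's coins. This event requires all $k$ of Bob's moves to fall in $s$. As in~\cite{MN}, we multiply the conditional probabilities of these moves, and by Claim~\ref{clm-L} obtain
\begin{equation}\label{eq-weight}
w_x(s)\le\prod_{i=1}^k\frac{2k-2i+1}{2n-2i+1}=\frac1{L_k}\le2^{1-n}.
\end{equation}

\subsection{Hiding the True Set Among $c$ Sets}
Magen and Naor group sets of nearly equal probability. If Bob chooses his decoys at random, the probabilities can be made exactly equal.

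\begin{claim}\label{clm-decompose}
Every nonnegative function $w$ on the even subsets of $[N]$ can be written as
$$w(s)=w'(s)+\sum_{\cG\ni s}\mu(\cG),$$
where $\cG$ ranges over the totally even families of $c$ sets, $\mu\ge0$, and $w'$ is nonnegative and supported on at most $f(N,c)$ sets.
\end{claim}
\begin{proof}
Start with $w'=w$ and $\mu=0$. While the support of $w'$ has more than $f(N,c)$ members, it contains a totally even family $\cG$ of $c$ sets. Let $\mu(\cG)$ be the minimum of $w'$ on $\cG$, and subtract it from $w'$ on all of $\cG$. The support shrinks in each step, so the process ends.
\end{proof}

For each value of $R_A$ and each $x$, fix such a decomposition $(w'_x,\mu_x)$ of $w_x$. For each totally even $\cG$, fix a perfect matching $\pi_\cG$ that respects all its members.

\begin{tcolorbox}
\textbf{Bob's strategy with $c-1$ decoys}
\begin{enumerate}
\item In turns $2,4,\ldots,2k$, play a uniformly random unused number.
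\item Having seen $R_A$, $X=x$ and $S=s$, choose a family $\cG\ni s$ with probability $\mu_x(\cG)/w_x(s)$. With the remaining probability $w'_x(s)/w_x(s)$, give up and play arbitrary unused numbers to the end.
\item If $\cG$ was chosen, answer each move of Alice with its partner in $\pi_\cG$.
\end{enumerate}
\end{tcolorbox}

Since $\pi_\cG$ respects $S$, Bob is never the first to repeat a number.

\begin{theorem}\label{thm-game}
Let $n,c\ge2$. Against this strategy, an open book Alice with $m$ bits of memory loses except with probability at most
$$\frac1c+2^{m+1-n}f(2n,c).$$
\end{theorem}
\begin{proof}
Fix all of Alice's random strings, including those drawn later in the game. They are independent of Bob's coins, so it suffices to prove the bound for every such choice.

By~\eqref{eq-weight}, Bob gives up with probability
$$\sum_x\sum_sw'_x(s)\le2^m\cdot f(2n,c)\cdot2^{1-n}.$$

For $s\in\cG$, the probability that Bob reaches step 2 with $X=x$ and $S=s$ and then chooses $\cG$ is exactly $\mu_x(\cG)$. These events are disjoint, so $c\sum_{x,\cG}\mu_x(\cG)\le1$.

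Now fix $x$ and $\cG$. Run Alice from state $x$ for the last $2n-2k$ turns against the answers given by $\pi_\cG$, ignoring repetitions. The resulting list of numbers does not depend on $S$. The game is drawn only if this list enumerates $[2n]\setminus S$, which holds for at most one value of $S$ in $\cG$. So the probability that Bob chooses some family and the game is drawn is at most $\sum_{x,\cG}\mu_x(\cG)\le1/c$.
\end{proof}

\begin{corollary}\label{cor-game}
Fix $0<\epsilon<1$. For every open book Alice with at most $(1-\epsilon)n$ bits of memory there is a Bob against whom she loses except with probability at most $(1+o(1))/\log n$.
\end{corollary}
\begin{proof}
Choose $0<\delta<1$ with $\delta\log(8/\delta)\le\epsilon/2$, and let $c=\lfloor\log(\delta N)\rfloor$ and $z=2^c/N\le\delta$. For large $n$ we have $3\le c\le\log N$. The function $z\log(8/z)$ increases on $(0,1]$, so Theorem~\ref{thm-upper} gives
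$$\log f(N,c)\le nz\log(8/z)\le\epsilon n/2.$$
The bound of Theorem~\ref{thm-game} is then at most $1/c+2^{1-\epsilon n/2}$, and $c=\log n-O(1)$.
\end{proof}

By~\eqref{eq-weight}, the random opening guarantees that a typical state of Alice is consistent with at least about $2^{n-m}$ sets. This number does not guarantee many more decoys than we have used.

\begin{observation}\label{obs-limit}
Let $n\ge2^{12}$ and $1\le m\le n$. For every $c\ge(n\log n)/m$ there is a family of at least $2^{n-m}$ sets of size $2k$ with no $c$ totally even members. Consequently, for every $c$, the bound of Theorem~\ref{thm-game} is at least $m/(n\log n)$.
\end{observation}
\begin{proof}
Such a $c$ is at least $\log n\ge12$, so Corollary~\ref{cor-random} applies with $\Delta=m$. For these values of $c$ the second term of the bound is at least $2$. For smaller $c$ the first term exceeds $m/(n\log n)$.
\end{proof}

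Thus for $m=\alpha n$ with fixed $0<\alpha<1$, the best bound obtainable from Theorem~\ref{thm-game}, even with the exact value of $f$, lies between $\alpha/\log n$ and $(1+o(1))/\log n$.

\section{Further Work}
\noindent{\bf The exact exponent:}
Theorems~\ref{thm-upper} and~\ref{thm-lower} differ by a factor of $O(c^2)$ in the exponent. One factor of $c$ comes from the union bound in Claim~\ref{clm-amplify}. The other is the term $\log(b+1)$ in that claim, which for $r=2$ is the logarithmic gap left open in~\cite{CH,HMMW}. Can either factor be removed?

\medskip\noindent{\bf Three sets:}
Theorem~\ref{thm-upper} gives $f(N,3)=O(N^3)$, and there is a simple quadratic example. Take disjoint sets $A,B,B'$, where $|A|$ is odd, $|B|$ is even, and $j\mapsto j'$ is a bijection from $B$ to $B'$. For $i\in A$ and $j\in B$ form the even set $(A\setminus\{i\})\cup\{j\}\cup(B'\setminus\{j'\})$. Two of these sets have an even intersection only if they share $i$, and three that share $i$ have an odd common intersection. Hence $f(N,3)\ge N^2/8-O(N)$. What is the right exponent?

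\medskip\noindent{\bf Exponentially large families:}
For fixed $0<\rho<1$, a family of $2^{\rho n}$ even sets guarantees between $(1-o(1))\log n$ and $(1+o(1))\log n/(1-\rho)$ totally even members. Does the leading constant depend on $\rho$?

\medskip\noindent{\bf Explicit families:}
Theorem~\ref{thm-lower} is proved by a probabilistic argument. Is there a direct algebraic construction of $c$-free families of size $N^{2^{\Omega(c)}}$?

\end{document}
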